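# Exact online Sinkhorn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that compute entropic optimal transport from samples first approximate the dual potentials, and the coupling they return has a bias that disappears only as the sample grows. We show that this error can be avoided. Given independent sample streams from two unknown distributions and any bounded measurable cost, our algorithm stops after finitely many samples and returns a pair whose law is *exactly* the entropic optimal plan of the two distributions. It also gives bounded, exactly unbiased estimates of the potentials and of the transport cost. The expected running time is polynomial in the range of the rescaled cost, a bound on the density of the plan, and the inverse spectral gap of the plan. It is therefore $e^{O(1/\epsilon)}$ for arbitrary marginals in any dimension, and $\epsilon^{-O(d)}$ for Lipschitz costs in dimension $d$ when one marginal is regular. Both bounds are optimal up to the constant in the exponent.

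## 1 Introduction

Entropic optimal transport (OT) is a standard way to compare and couple probability distributions, and the Sinkhorn algorithm solves it when they are discrete (Cuturi, 2013). In most statistical applications they are not discrete and can only be sampled. One then solves the problem between two batches of samples. The result is consistent (Genevay et al., 2019; Mena and Niles-Weed, 2019; Rigollet and Stromme, 2025), but it is biased, and averaging over batches does not remove the bias (Fatras et al., 2020).

Streaming algorithms were introduced to reach the true solution. Genevay et al. (2016) run stochastic gradient ascent in a kernel space. The online Sinkhorn algorithm of Mensch and Peyré (2020) represents the potentials by a growing sum of kernels, and Wang, Poon and Shardlow (2023) slow this growth by measure compression. In all these methods the error vanishes only in the limit, and the stored representation grows along the way.

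We prove that the true plan can be sampled with no error, in finite expected time, and with nothing stored from one draw to the next.

**Contributions**

- We give an exact sampler for the entropic plan and its conditional laws, and a bounded unbiased estimator of the potentials (Theorem 1). The cost need not be smooth or even continuous.
- The expected running time has a dimension-free bound for all marginals. It is polynomial in $1/\epsilon$ for a Lipschitz cost, a regular source and an arbitrary target (Corollary 2).
- We remove the bias of the empirical Sinkhorn cost exactly, without changing its fluctuations at scale $n^{-1/2}$ (Theorem 4).
- We prove lower bounds of the same form as the upper bounds. We also show that exact sampling is impossible without regularisation, and for the quadratic cost with unrestricted marginals (Proposition 5).

## 2 Entropic optimal transport from sample streams

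### 2.1 The Schrödinger system

Let $\alpha,\beta$ be probability measures on Polish spaces $\mathcal X,\mathcal Y$, let $C$ be a Borel cost and let $\epsilon>0$. Set

$$\mathrm{OT}_\epsilon(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int C\,d\pi+\epsilon\,\mathrm{KL}(\pi\,\|\,\alpha\otimes\beta),$$

where $\Pi(\alpha,\beta)$ is the set of couplings.

**Assumption 1.** The rescaled cost $c=C/\epsilon$ satisfies $0\le c\le b$ for a known $b\ge1$.

We use the following standard facts (Nutz, 2022). The minimiser $\pi$ is unique. Its density with respect to $\alpha\otimes\beta$ is $p=e^{\theta-c}$, where $\theta(x,y)=(f^*(x)+g^*(y))/\epsilon$. The potentials $f^*,g^*$ can be chosen so that

$$\int p(x,\cdot)\,d\beta=1=\int p(\cdot,y)\,d\alpha\qquad\text{for all }x,y. \tag{1}$$

Moreover, $\mathrm{OT}_\epsilon(\alpha,\beta)=\epsilon\iint\theta\,d\alpha\,d\beta$.

Normalise by $\int e^{g^*/\epsilon}d\beta=1$. Then (1) gives $0\le f^*/\epsilon\le b$ and $|g^*/\epsilon|\le b$, so $|\theta|\le2b$ and $|\log p|\le2b$.

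**Assumption 2.** A number $M\in[1,e^{2b}]$ with $p\le M$ is known.

The choice $M=e^{2b}$ is always valid. A smaller valid bound makes the algorithm faster.

Let $P:L^2(\beta)\to L^2(\alpha)$ be the integral operator with kernel $p-1$. Its norm is the maximal correlation of $\pi$. Define

$$\lambda=1-\|P\|,\qquad \kappa=2bM/\lambda .$$

The plan $\pi$ is a mixture of $\alpha\otimes\beta$, with weight $e^{-2b}$, and another coupling. Hence $\lambda\ge e^{-2b}$.

### 2.2 Exact sampling

An algorithm may request the next element of either of two independent i.i.d. streams with laws $\alpha$ and $\beta$. It has no other access to these measures. Reading a sample, evaluating $c$, drawing a uniform variable and performing an elementary operation on real numbers each take unit time. A real number or a sample point takes one unit of memory. The letters $K,K_0,K_1,\dots$ and the constants in $O(\cdot)$ are absolute.

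**Theorem 1.** Under Assumptions 1 and 2, there are algorithms, depending only on $c$, $b$ and $M$, that halt almost surely and do the following.

1. Given $(x,y)$, return a number in $[-12b,12b]$ whose expectation is exactly $\theta(x,y)$.
2. Given $x$, return a point whose law is exactly $p(x,\cdot)\beta$. When $x$ is drawn from the first stream, the resulting pair has law exactly $\pi$.

The expected running time, and hence the expected number of samples, is at most $\kappa^K$. For each $\delta\in(0,1)$, the memory used is at most $(\kappa\log(3/\delta))^K$ with probability at least $1-\delta$.

**Corollary 2.** Under Assumption 1, the following hold.

1. For all $\alpha$ and $\beta$, the plan can be sampled exactly in expected time $e^{O(b)}$.
2. Let $\mathcal X$ be a compact connected metric space and let each $C(\cdot,y)$ be $L$-Lipschitz. Suppose that every open ball of radius $\epsilon/L$ in $\mathcal X$ has $\alpha$-mass at least a known $m>0$. Then, for every $\beta$, the plan can be sampled exactly in expected time $(2b/m)^{O(1)}$.

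For example, let $\alpha$ have a density bounded below on a convex body in $\mathbb R^d$. For any bounded Lipschitz cost and any target, the time is $\epsilon^{-O(d)}$ as $\epsilon\to0$. This covers the quadratic cost and the cost $\|x-y\|_1$ on compact sets. For $C=\|x-y\|^2/2$, joining the two points by a Brownian bridge of diffusivity $\epsilon$ gives an exact draw from the Schrödinger bridge.

Successive runs are independent, so Theorem 1 turns the two streams into an i.i.d. stream from $\pi$. Also, $\epsilon$ times the output of part 1 at a random pair $(x,y)\sim\alpha\otimes\beta$ is unbiased for $\mathrm{OT}_\epsilon$. By averaging, one can estimate the transport cost, the sum of the potentials at a given pair, or any bounded statistic of the plan. For fixed $\epsilon$, accuracy $\delta$ takes time of order $\delta^{-2}$ and memory polylogarithmic in $1/\delta$.

**Comparison with previous results.** Wang, Poon and Shardlow (2023) reach accuracy $\delta$ in time $\delta^{-s}$. Here $s>4$ for online Sinkhorn, and $s>2$ for the compressed version when a good compression rule is available. Their memory grows as a power of $1/\delta$, and their constants come from a contraction estimate that degrades exponentially in $1/\epsilon$. They output whole functions that approximate the potentials, whereas we output exact draws and pointwise unbiased values.

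The analyses of empirical estimators by Rigollet and Stromme (2025), González-Sanz, Nutz and Stromme (2026) and Belomestny (2026) bound an error that remains present at every sample size. The same holds for the random matching estimator of Harchaoui, Liu and Pal (2024).

Exact simulation from an unknown law is the subject of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). Paes Leme and Schneider (2023) characterise when a factory exists for finitely many unknown parameters. Here the unknowns are two arbitrary measures, the target is defined implicitly by (1), and the main issue is the running time. Randomised multilevel methods (Rhee and Glynn, 2015; Blanchet and Glynn, 2015) give unbiased estimators of smooth functionals. These are signed and in general unbounded, so they cannot serve as acceptance probabilities. We know of no earlier exact sampler for entropic plans from samples of general marginals.

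## 3 Exact online Sinkhorn

We derive an exact formula for the bias of a batch estimator. The formula involves the unknown $\theta$, but its terms are small. They need to be evaluated only rarely, and the algorithm does so by calling itself.

### 3.1 A damped Sinkhorn iteration

We first cut off the exponential. Let $\Gamma$ have the Gamma law with shape $5$ and rate $1$, and set

$$\phi(s)=\mathbb E\min\{e^s,\,8Me^{\Gamma/2}\},\qquad W=256M,\qquad \gamma=\frac1{4W}.$$

The function $\phi$ is piecewise elementary. It equals $e^s$ for $s\le\log(8M)$, and $0\le\phi'\le\phi\le W$.

Fix $(x,y)$. A *batch* consists of $X_1=x$, $Y_1=y$ and fresh samples $X_2,\dots,X_n$ and $Y_2,\dots,Y_n$. We view it as a complete bipartite graph on a set $V$ of $2n$ vertices, and write $x,y$ for the two fixed vertices. The notation $v\sim u$ means that $u$ and $v$ lie on opposite sides.

For $h\in\mathbb R^V$ and an edge $uv$ with $u$ on the $\mathcal X$ side, put

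$$a_{uv}(h)=a_{vu}(h)=h_u-h_v-c_{uv},\qquad F_{uv}(h)=-F_{vu}(h)=\phi(a_{uv}(h))-1 .$$

The iteration is

$$h^0=0,\qquad h^{t+1}_u=h^t_u-\frac\gamma n\sum_{v\sim u}F_{uv}(h^t). \tag{2}$$

This is gradient ascent on the batch dual problem, with $\phi$ in place of the exponential. Write $\ell(h)=h_x-h_y$. The batch estimate after $T$ steps is $\hat\theta=\ell(h^T)$.

### 3.2 A formula for the bias

Let $h^*\in\mathbb R^V$ have entries $f^*(X_i)/\epsilon$ and $-g^*(Y_j)/\epsilon$. Then $\ell(h^*)=\theta(x,y)$ and $a_{uv}(h^*)=\log p_{uv}$. Define the secant slopes

$$w(a,s)=\int_0^1\phi'(za+(1-z)s)\,dz,\qquad w^t_{uv}=w\big(a_{uv}(h^t),\log p_{uv}\big),$$

and the matrices

$$(\mathcal L(w)h)_u=\frac1n\sum_{v\sim u}w_{uv}(h_u-h_v),\qquad A_t=\mathrm{Id}-\gamma\mathcal L(w^t).$$

Each $A_t$ is symmetric and stochastic.

For $k\in V$, let $r^k_u=F_{uk}(h^*)=\pm(p_{uk}-1)$ if $u\sim k$, and $r^k_u=0$ otherwise. Then (2) is equivalent to

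$$h^{t+1}-h^*=A_t(h^t-h^*)-\frac\gamma n\sum_{k\in V}r^k. \tag{3}$$

Put $B_t=A_{T-1}\cdots A_{t+1}$, with $B_{T-1}=\mathrm{Id}$. Iterating (3) gives

$$\theta(x,y)=\hat\theta+I+\frac\gamma n\sum_{k\in V}\sum_{t=0}^{T-1}\ell(B_tr^k),\qquad I=\ell(A_{T-1}\cdots A_0h^*).$$

For $k\notin\{x,y\}$, let $h^{t,k}$ be the iterates obtained by omitting the term $v=k$ from every sum in (2). Define $w^{t,k}$, $A^k_t$ and $B^k_t$ from these iterates, again omitting $v=k$ from the sums in $\mathcal L$. For $k\in\{x,y\}$ put $B_t^k=0$.

Fix $k\notin\{x,y\}$. Every row $u\ne k$ of $A_t^k$ vanishes in column $k$ and does not depend on the sample at $k$. So the linear form $\ell B_t^k$ does not depend on that sample. By (1), $r^k$ has mean zero given all other samples. Hence $\mathbb E\,\ell(B_t^kr^k)=0$, and

$$\theta(x,y)=\mathbb E[\hat\theta+I+S],\qquad S=\frac\gamma n\sum_{k\in V}\sum_{t=0}^{T-1}\ell\big((B_t-B_t^k)r^k\big). \tag{4}$$

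### 3.3 The algorithm and its complexity

A *valid oracle* is a randomised procedure that, on any input $(x,y)$, returns a number in $[-12b,12b]$ with mean $\theta(x,y)$. It uses fresh randomness at every call.

Let $\tau\in(0,1]$ be a trial value for $\lambda$, let $n\ge3$, and set

$$\rho=\frac{\tau}{100b},\qquad T=2\Big\lceil\frac{4\log n}{\gamma\rho}\Big\rceil .$$

Then $e^{-\gamma\rho T/2}\le n^{-4}$ and $T\ge 4Wb/\tau$. Call $(n,\tau)$ *admissible* if $n\ge K_0T^{10}$, where $K_0$ is sufficiently large. For a suitable $K_2$, this holds whenever $n\ge(2bM/\tau)^{K_2}$.

Put $\underline w(a)=\min\{e^a,M\}/(7b)$ and $\underline w^t_{uv}=\underline w(a_{uv}(h^t))$. These are computable lower bounds for the unknown weights $w^t_{uv}$. A batch *passes the test* if

$$\mathcal L(\underline w^t)\succeq\rho\,\mathrm{Id}\ \text{ on }\mathbf 1^\perp\qquad\text{for all }T/2\le t<T .$$

Gaussian elimination decides this in time $O(Tn^3)$.

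> **Algorithm 1: one round.** Input: $(x,y)$, an admissible $(n,\tau)$ and an oracle.
>
> 1. Draw a batch, run (2) and compute $\hat\theta$.
> 2. Set $q=n^{-3}$ if the batch passes the test, and $q=1$ otherwise. Set $q'=K_1T^3/n$.
> 3. With probability $q$, compute an unbiased estimate $\tilde I$ of $I$ and set $\xi_1=\tilde I/q$. Otherwise set $\xi_1=0$.
> 4. With probability $q'$, compute an unbiased estimate $\tilde S$ of $S$ and set $\xi_2=\tilde S/q'$. Otherwise set $\xi_2=0$.
> 5. Return $\hat\theta+\xi_1+\xi_2$.

The estimates $\tilde I$ and $\tilde S$ use the oracle. They are constructed in Appendix A.2.

> **Algorithm 2: exact online Sinkhorn.** Let $\tau_j=2^{-j}$ and $n_j=\lceil(2bM/\tau_j)^{K_2}\rceil$.
>
> *Estimate*$(x,y)$. For $j=1,2,\dots$, test $n_j^3$ fresh batches with parameters $(n_j,\tau_j)$. At the first $j$ for which all pass, run Algorithm 1 with these parameters, using *Estimate* itself as the oracle.
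>
> *Sample*$(x)$. Draw $Y\sim\beta$ and accept it with probability $p(x,Y)/(eM)$, using the coin of Lemma 9(a) with oracle *Estimate*. Repeat until a point is accepted.

**Proposition 3.** Suppose that Algorithm 1 is given a valid oracle, and let $\sigma$ be the probability that the batch fails the test.

1. The output lies in $[-12b,12b]$ and has mean $\theta(x,y)$.
2. The expected number of oracle calls is $O(T^8/n+\sigma n^2T^5)$. The remaining expected work and the memory are $n^{O(1)}$.
3. If $\tau\le\lambda$, then $\sigma\le e^{-\sqrt n}$.

**Sketch of proof.** The iteration is nonexpansive in the supremum norm, so one sample moves the iterates by $O(T/n)$ on every batch. This makes $S$ of size $O(T^3/n)$. A random walk on the batch estimates $S$ with a number of calls that is polynomial in $T$.

For $I$ we estimate every matrix entry, which takes many more calls. However, the test certifies that the product of the estimated matrices contracts strongly, whatever values the oracle returns. So this step is rarely needed.

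A round thus makes less than one call on average. The recursion in Algorithm 2 dies out, which gives Theorem 1. Full proofs are in the appendix.

The same formula corrects the usual estimator on a large batch. Write $\alpha_n,\beta_n$ for the empirical measures of $n$ samples from each marginal.

**Theorem 4.** Under Assumptions 1 and 2, suppose that a lower bound $\tau\in(0,\lambda]$ is known, and put $\bar\kappa=2bM/\tau$. For every $n\ge\bar\kappa^K$ there is an estimator $\tilde V_n$ with

$$\mathbb E\tilde V_n=\mathrm{OT}_\epsilon(\alpha,\beta),\qquad \big\|\tilde V_n-\mathrm{OT}_\epsilon(\alpha_n,\beta_n)\big\|_{L^2}\le K\epsilon\,\frac{(\bar\kappa\log n)^3}{n}.$$

It uses $\alpha_n$, $\beta_n$ and, on average, at most $(\bar\kappa\log n)^K$ further samples.

In particular, $\tilde V_n$ shares any limit law of the empirical cost at scale $n^{-1/2}$.

**Origin of the tools.** We use the linear factory of Huber (2016), Poisson product estimators (see Beskos et al., 2006) and the von Neumann–Ulam random walk (Forsythe and Leibler, 1950). Leave-one-out stability of gradient methods is familiar from Hardt, Recht and Singer (2016). Perfect sampling by a subcritical recursion appears, for spin systems, in Anand and Jerrum (2022). The bound on $p$ by the mass of balls follows Stromme (2023).

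## 4 Lower bounds

An *exact sampler* for a class of marginals is an algorithm that, for every pair in the class, halts almost surely and outputs a draw from the optimal plan. We place no limit on its computation.

**Proposition 5.**

1. Let $\mathcal X=\mathcal Y=\{0,1\}$, $C=|x-y|$ and $\epsilon\le1/2$. Let $\beta$ be uniform, so that $p\le2$. An exact sampler for all $\alpha$ reads on average at least $e^{1/\epsilon}/36$ samples when $\alpha$ is uniform.
2. Let $\alpha$ be uniform on $[0,1]^d$, let $C=\|x-y\|$ and let $\epsilon$ be small. An exact sampler for all $\beta$ on $[0,1]^d$ reads on average at least $c_d(\epsilon\log(1/\epsilon))^{-d/2}$ samples when $\beta=\alpha$. Here $c_d>0$ depends only on $d$.
3. No exact sampler exists in the setting of part 1 with $\epsilon=0$. For $C=|x-y|^2$ and any $\epsilon>0$, none exists for the class of all finitely supported marginals on $\mathbb R$.

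Parts 1 and 2 show that the two bounds of Corollary 2 have the correct form. Part 1 also shows that the dependence on $\lambda$ in Theorem 1 cannot be removed.

## 5 Conclusion and future work

Entropic plans between unknown distributions can be sampled exactly from sample streams. For bounded costs, the worst-case expected time is $e^{\Theta(1/\epsilon)}$ in general. It is $\epsilon^{-\Theta(d)}$ for Lipschitz costs with a regular source.

The exponent $K$ given by our proof is large. We have not tried to optimise it, and we report no experiments. It remains open to find the sharp exponents, to adapt to an unknown $M$, and to treat unbounded costs under known tail bounds.

## A Appendix

Throughout, $(n,\tau)$ is admissible and $\|h\|_{\rm var}=\max h-\min h$. We often use the identity

$$\langle z,\mathcal L(w)z\rangle=\frac1n\sum_{\text{edges }uv}w_{uv}(z_u-z_v)^2 .$$

It shows that $\mathcal L(w)$ is increasing in $w$ and has norm at most $2\max|w_{uv}|$.

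### A.1 Useful lemmas

**Lemma 6.** If $|a|\le4b$ and $-2b\le s\le\log M$, then

$$\max\{e^s/(7b),\,\underline w(a)\}\le w(a,s)\le W .$$

*Proof.* The upper bound follows from $\phi'\le W$. Put $D=|a-s|\le6b$. If $a\le\log(8M)$, then

$$w(a,s)=e^{\max(a,s)}\,\frac{1-e^{-D}}{D}\ge\frac{e^{\max(a,s)}}{1+D}.$$

Otherwise $w(a,s)\ge(8M-e^s)/D\ge 7M/D$. Both cases give the claim. ∎

**Lemma 7.** For every batch, every $t\le T$, every edge $uv$ and every $k\notin\{x,y\}$,

$$\|h^t-h^{t,k}\|_\infty\le\frac{T}{4n},\qquad |h^t_u-h^t_v|,\ |a_{uv}(h^t)|,\ |a_{uv}(h^{t,k})|\le4b .$$

*Proof.* The Jacobian of the update (2) is a stochastic matrix, so the update is nonexpansive for $\|\cdot\|_\infty$. Omitting $v=k$ changes it by at most $\gamma W/n=1/(4n)$. This gives the first bound.

Next we show by induction that coordinates of $h^t$ on the same side differ by at most $b$. For $u$ on the $\mathcal X$ side, the function

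$$\Psi_u(z)=z-\frac\gamma n\sum_{v\sim u}\big(\phi(z-h^t_v-c_{uv})-1\big)$$

is increasing. Suppose that $h^t_u\le h^t_{u'}+b$. Since $b-c_{uv}\ge-c_{u'v}$,

$$h_u^{t+1}\le\Psi_u(h^t_{u'}+b)\le\Psi_{u'}(h^t_{u'})+b=h_{u'}^{t+1}+b .$$

The same argument applies to $-h^t$ on the $\mathcal Y$ side.

Now let $u$ be on the $\mathcal X$ side and $v\sim u$. If $h_u^t-h_v^t\ge3b$, then all edges have $a\ge0$, so this difference does not increase at the next step. If $h^t_u-h^t_v\le-2b$, then all edges have $a\le0$, so it does not decrease. One step changes it by at most $2\gamma W=1/2$.

The difference therefore stays in $[-2b-\frac12,\,3b+\frac12]$, and $|a_{uv}(h^t)|\le3b+\frac12$. The bound for $h^{t,k}$ follows because $T\le n$. ∎

We use the following theorem of Huber (2016). Given $H>1$ and $\delta\in(0,1)$, there is an algorithm that turns independent coins of unknown bias $z$, with $Hz\le1-\delta$, into one coin of bias $Hz$. It uses at most $9.5H/\delta$ coins on average. It stores $O(1)$ numbers, and its work is proportional to the number of coins.

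**Lemma 8 (range reduction).** Suppose that we can draw independent copies of $\xi\in[-R,R]$, whose mean $\mu$ lies in a known interval $[l,u]$. For $\eta>0$, one can generate a variable in $[l-\eta,u+\eta]$ with mean $\mu$, using on average at most $(1+19R/\eta)^2$ copies.

*Proof.* Let $[l_0,u_0]$ be the current range, and suppose that $l_0<u$ and $u+\eta<u_0$. Otherwise either $\mu$ is known or the upper end needs no change.

One copy of $\xi$ gives a coin of bias $(\mu-l_0)/(u_0-l_0)$. Apply Huber's algorithm with

$$H=\frac{u_0-l_0}{u+\eta-l_0},\qquad\delta=\frac{\eta}{u+\eta-l_0}.$$

Return $u+\eta$ on success and $l_0$ on failure. The result has mean $\mu$ and uses at most $19R/\eta$ copies on average. Treat the lower end in the same way. ∎

**Lemma 9.** Fix a valid oracle and a pair of points with density value $p=e^s$. Let $|a|,|a'|\le4b$. One can generate:

- (a) a coin of bias $p/(eM)$;
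- (b) an unbiased estimate of $w(a,s)$ in $[\underline w(a)-1/T,\;W+1]$;
- (c) an unbiased estimate of $w(a,s)-w(a',s)$ of absolute value $O(W|a-a'|)$;
- (d) for a vertex $u$ of a batch, an unbiased estimate of $h^*_u-h^*_y$ in $[-3b,3b]$.

The expected number of calls and operations is $O(b^3)$ in (a), and $O(T^4)$ in every case.

*Proof.* Subtracting the cost from the oracle's output gives independent variables $\xi_j\in[-R,R]$ with mean $s$, where $R=13b$.

(a) The number $z=1+\log M-s$ lies in $[1,1+4b]$. By Lemma 8 we obtain independent unbiased estimates $z_j\in[0,\Lambda]$, where $\Lambda=2+4b$, at $O(b^2)$ calls each. Draw $N\sim\mathrm{Poisson}(\Lambda)$ and succeed with probability $\prod_{j\le N}(1-z_j/\Lambda)$. The overall success probability is $e^{-z}=p/(eM)$.

(b), (c) For $\omega\in\mathbb R$, now put $\Lambda=1+\omega^2R^2$ and draw $N\sim\mathrm{Poisson}(\Lambda+\frac12)$. The variable

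$$e^{1/2}\prod_{j\le N}\frac{\Lambda+i\omega\xi_j}{\Lambda+1/2} \tag{5}$$

has mean $e^{i\omega s}$ and modulus at most $e^{1/2}$.

Since $\phi'(s)=e^s\,\mathbb P(s<\log(8M)+\Gamma/2)$, the Fourier transform of $\phi'$ is

$$\psi(\omega)=\frac{32\,(8M)^{1-i\omega}}{(1-i\omega)(1+i\omega)^5},\qquad|\psi(\omega)|=\frac{W}{(1+\omega^2)^3}.$$

By Fourier inversion,

$$w(a,s)=\frac1{2\pi}\int_0^1\!\!\int\psi(\omega)\,e^{i\omega za}\,e^{i\omega(1-z)s}\,d\omega\,dz .$$

Draw $z$ uniformly and $\omega$ with density proportional to $|\psi|$. Estimate the last factor by (5) at frequency $\omega(1-z)$, multiply by the known factors and the importance weight, and take the real part. This is an unbiased estimate of size $O(W)$ that uses $O(b^2)$ calls on average. Lemmas 6 and 8, with $\eta=1/T$, give (b) at a cost of $O(W^2T^2b^2)=O(T^4)$.

For (c), replace $e^{i\omega za}$ by $e^{i\omega za}-e^{i\omega za'}$, whose modulus is at most $|\omega||a-a'|$. Draw $\omega$ with density proportional to $|\omega\psi(\omega)|$. The expected number of calls is $O(b^2)$, since $\int|\omega|^3(1+\omega^2)^{-3}d\omega<\infty$.

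(d) The difference $h_u^*-h_y^*$ equals $\theta(u,y)$ on the $\mathcal X$ side and $\theta(x,y)-\theta(x,u)$ on the $\mathcal Y$ side. It lies in $[-2b,2b]$. Apply Lemma 8 with $\eta=b$. ∎

**Lemma 10.** Let $\tau\le\lambda$. For every $(x,y)$, the following hold with probability at least $1-e^{-\sqrt n}$:

- $\mathcal L(p)\succeq(\lambda/4)\mathrm{Id}$ on $\mathbf 1^\perp$;
- $\|h^t-h^*\|_{\rm var}\le1$ for $T/2\le t\le T$;
- the batch passes the test.

*Proof.* Let $P_n$ be the $n\times n$ matrix with entries $(p(X_i,Y_j)-1)/n$. Consider the event

$$\Big\|\frac1n\sum_kr^k\Big\|_\infty\le\frac1T,\qquad\|P_n\|\le1-\frac\lambda2. \tag{6}$$

The first condition says that all row and column averages of $p$ are within $1/T$ of $1$. Each average has one fixed term, which contributes at most $M/n$. By (1) and Hoeffding's inequality, the condition fails with probability at most $4n\exp(-\Omega(n/(MT)^2))$.

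For the second condition, let $P':L^2(\beta)\to L^2(\frac1n\sum_i\delta_{X_i})$ have kernel $p-1$. Then $P'^*P'$ is the average of the rank-one operators $(p(X_i,\cdot)-1)^{\otimes2}$. Each has Hilbert–Schmidt norm at most $M^2$, and all but one are independent with mean $P^*P$. Hence

$$\mathbb E\|P'^*P'-P^*P\|_{HS}=O(M^2/\sqrt n).$$

By the bounded differences inequality, this norm exceeds $\lambda/8$ with probability at most $\exp(-\Omega(n\lambda^2/M^4))$. Conditionally on the $X_i$, the same argument compares $P_nP_n^*$ with $P'P'^*$. Outside these two events,

$$\|P_n\|^2\le(1-\lambda)^2+\lambda/4\le(1-\lambda/2)^2 .$$

Since $M/\lambda\le T$ and $n\ge K_0T^{10}$, all these exponents are $\Omega(n^{3/5})$. Thus (6) fails with probability at most $e^{-\sqrt n}$.

Assume (6), and let $z=(z',z'')\perp\mathbf 1$, split by sides. Then $(\sum z')(\sum z'')\le0$, so

$$\langle z,\mathcal L(p)z\rangle\ge(1-1/T)\|z\|_2^2-2\langle z',P_nz''\rangle\ge\frac\lambda4\|z\|_2^2 .$$

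Lemmas 6 and 7 give $w^t\ge p/(7b)$. Hence the eigenvalues of $A_t$ on $\mathbf 1^\perp$ lie in $[0,1-\gamma\rho]$. By (3) and (6), for $T/2\le t\le T$,

$$\|h^t-h^*\|_{\rm var}\le2b\sqrt n\,n^{-4}+2\gamma\le1 .$$

For these $t$ we have $|a_{uv}(h^t)-\log p_{uv}|\le1$, and so $\underline w^t\ge p/(7eb)$. The test passes because $\lambda/(28eb)\ge\rho$. ∎

### A.2 Proof of Proposition 3

Part 3 is contained in Lemma 10. For the other parts we condition on the batch. Every use of Lemma 9 is made with fresh calls.

**The estimate $\tilde I$.** For each $t<T$ and each edge, draw one estimate $\tilde w^t_{uv}$ by Lemma 9(b), and set $\tilde A_t=\mathrm{Id}-\gamma\mathcal L(\tilde w^t)$. Draw an estimate $\tilde h$ of $h^*-h_y^*\mathbf 1$ by Lemma 9(d). Put

$$\tilde I=\ell(\tilde A_{T-1}\cdots\tilde A_0\tilde h).$$

The factors are independent, $A_t\mathbf 1=\mathbf 1$ and $\ell(\mathbf 1)=0$. So $\tilde I$ has conditional mean $I$. It uses $O(n^2T^5)$ calls on average.

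The estimated weights lie in $[-1/T,W+1]$. Thus $\|\tilde A_t\|_{\infty\to\infty}\le1+2\gamma/T$, and in every case

$$|\tilde I|\le6be^{2\gamma}\le7b .$$

Each $\tilde A_t$ is also symmetric and positive semidefinite, and it fixes $\mathbf 1$. Moreover $\mathcal L(\tilde w^t)\succeq\mathcal L(\underline w^t)-(2/T)\mathrm{Id}$. If the batch passes the test, the product of the $\tilde A_t$ therefore has norm at most $e^{2\gamma}e^{-\gamma\rho T/2}$ on $\mathbf 1^\perp$. In that case

$$|\tilde I|\le\sqrt2\,e^{2\gamma}n^{-4}\cdot3b\sqrt{2n}\le7bn^{-3}.$$

In both cases $|\tilde I|\le7bq$.

**The estimate $\tilde S$.** Say that a matrix $G$ has a *row sampler with bound $m$* if, given $u$, we can draw a vector $z$ with $\mathbb Ez=G_{u,\cdot}$ and $\|z\|_1\le m$.

Row samplers estimate $(G_1\cdots G_jr)_u$ as follows. Start at $u$ with weight $1$. For each matrix in turn, draw $z$ for the current row, move to $v$ with probability $|z_v|/\|z\|_1$, and multiply the weight by $\operatorname{sign}(z_v)\|z\|_1$. Return $0$ if $z=0$. At the end, multiply the weight by an unbiased estimate of the current entry of $r$. The result is unbiased, and the weight is bounded in absolute value by the product of the bounds.

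We need three row samplers. In each, $v\sim u$ is drawn uniformly, and $\delta_v$ denotes a coordinate vector.

- For $A_t$, take $z=\delta_u+\gamma\tilde w^t_{uv}(\delta_v-\delta_u)$. The bound is $1+2\gamma/T$.
- For $A_t^k$, do the same with $\tilde w^{t,k}_{uv}$, but take $z=\delta_u$ if $v=k$. The bound is the same.
- For $A_t-A_t^k$, let $\tilde D$ estimate $w^t_{uv}-w^{t,k}_{uv}$ by Lemma 9(c), and take
$$z=\gamma\tilde D(\delta_v-\delta_u)+\frac\gamma n\,\mathbb 1_{k\sim u}\,\tilde w^{t,k}_{uk}(\delta_k-\delta_u).$$
By Lemma 7, the bound is $O(T/n)$.

Lemma 9(a) gives an unbiased estimate of $r_u^k$ of absolute value at most $eM$. For $k\notin\{x,y\}$, expand

$$B_t-B_t^k=\sum_{j=t+1}^{T-1}A_{T-1}\cdots A_{j+1}\,(A_j-A_j^k)\,A^k_{j-1}\cdots A^k_{t+1}.$$

The sum $(n/\gamma)S$ now splits into two groups of terms. The first has $2T$ terms, with $k\in\{x,y\}$, and each has an estimate of size $O(M)$. The second has at most $2nT^2$ terms, and each has an estimate of size $O(MT/n)$.

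From each group, choose one term uniformly, estimate it by one walk from $x$ and one from $y$, and multiply by the number of terms. Add the results and multiply by $\gamma/n$. Since $\gamma M\le1$, this gives an unbiased estimate $\tilde S$ with

$$|\tilde S|\le K_1T^3/n=q' .$$

This inequality defines $K_1$, and $q'\le1$ when $K_0$ is large. The four walks use $O(T^5)$ calls on average.

**Conclusion.** By (4), the output has mean $\theta(x,y)$. Its absolute value is at most $4b+7b+1\le12b$. The expected number of calls is

$$O\big((n^{-3}+\sigma)n^2T^5+q'T^5\big)=O(T^8/n+\sigma n^2T^5).$$

The remaining work consists of at most two runs of (2), the test and the operations described above. It is $n^{O(1)}$ on average and needs $n^{O(1)}$ memory. ∎

### A.3 Proof of Theorem 1

**One level of the recursion.** Write $\Phi[\mathsf O]$ for *Estimate* with its recursive calls answered by a valid oracle $\mathsf O$. Let $T_j$ be the number of iterations at stage $j$, and let $\sigma_j$ be the probability that one batch at that stage fails the test.

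If $\tau_j\le\lambda$, the search goes beyond stage $j$ with probability at most

$$n_j^3e^{-\sqrt{n_j}}. \tag{7}$$

We have $n_{j+1}=O(n_j)$, and the first such stage has $n_j\le\kappa^{O(1)}$. So the search ends almost surely, and the expected work outside oracle calls is $\kappa^{O(1)}$.

The final round uses a fresh batch. By Proposition 3(1), $\Phi[\mathsf O]$ is a valid oracle, whichever stage is selected.

Stage $j$ is selected with probability at most $(1-\sigma_j)^{n_j^3}$, and $\sigma_j(1-\sigma_j)^{n_j^3}\le n_j^{-3}$. By Proposition 3(2), the expected number of calls is at most

$$\sum_{j\ge1}O(T_j^8/n_j)\le O(1/K_0)\sum_{j\ge1}T_j^{-2}\le\frac12 .$$

Here we used $T_j\ge2^j$ and took $K_0$ large. These bounds are uniform in the input and in the valid oracle.

**Closing the recursion.** For the analysis only, let $\mathsf O_0$ return the true value $\theta(x,y)$, and put $\mathsf O_{i+1}=\Phi[\mathsf O_i]$. By induction every $\mathsf O_i$ is valid.

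The decision to make a call precedes the randomness of that call. Conditioning successively, a run of $\mathsf O_i$ makes on average at most $2^{-j}$ calls at depth $j$, for each $j\le i$. Its expected total work is therefore at most $\kappa^{O(1)}$, uniformly in $i$.

Run *Estimate* and $\mathsf O_i$ with the same streams and random variables. They agree until the first call at depth $i$, and such a call occurs with probability at most $2^{-i}$. If none occurs, they return the same value after the same work.

Thus *Estimate* halts almost surely, its output lies in $[-12b,12b]$, and its mean is within $24b\,2^{-i}$ of $\theta(x,y)$ for every $i$. This proves part 1. The bound on the expected work follows by monotone convergence.

**Sampling.** By Lemma 9(a), a proposal $Y\sim\beta$ is accepted with conditional probability exactly $p(x,Y)/(eM)$. The trials are independent. By (1), the accepted point has law $p(x,\cdot)\beta$ and the expected number of trials is $eM$. The expected work is again $\kappa^{O(1)}$.

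**Memory.** A call that reaches stage $j$ and no further stores $n_j^{O(1)}$ numbers and points. The expected number of calls in either algorithm is $\kappa^{O(1)}$. Apply a union bound with (7) and the estimate $2^{-i}$ for the depth. With probability at least $1-\delta$, the depth is $O(\log(\kappa/\delta))$ and every stage reached has $n_j\le(\kappa\log(3/\delta))^{O(1)}$. ∎

### A.4 Proof of Corollary 2

For part 1, take $M=e^{2b}$ and use $\lambda\ge e^{-2b}$.

For part 2, put $r=\epsilon/L$. By (1), $f^*$ is $L$-Lipschitz, so $\log p(\cdot,y)$ is $(2/r)$-Lipschitz. Integrating $p(\cdot,y)$ over a ball of radius $r$ gives $p\le e^2/m$. We may therefore take $M=\min\{e^2/m,e^{2b}\}$. It remains to show that $\lambda=\Omega(m^2)$.

Let $\varphi\in L^2(\alpha)$ and $\chi\in L^2(\beta)$ be centred and of norm one. (If there is no such pair, then $P=0$.) Set

$$D(x)=\int(\varphi(x)-\chi(y))^2p(x,y)\,d\beta(y),\qquad\mathcal E=\int D\,d\alpha=2-2\langle\varphi,P\chi\rangle .$$

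If $x$ and $x'$ are at distance at most $6r$, then $p(x,\cdot)\le e^{12}p(x',\cdot)$, and so

$$(\varphi(x)-\varphi(x'))^2\le2D(x)+2e^{12}D(x'). \tag{8}$$

Take a maximal family of disjoint open balls of radius $r$. It has at most $1/m$ members. In each ball choose a point $x_i$ at which $D$ is at most its $\alpha$-average over the ball. Then $\sum_iD(x_i)\le\mathcal E/m$.

The closed balls of radius $3r$ around the $x_i$ cover $\mathcal X$. Since $\mathcal X$ is connected, so is the graph that joins the $x_i$ at distance at most $6r$. Applying (8) and Cauchy–Schwarz along a simple path gives

$$(\varphi(x_i)-\varphi(x_1))^2=O(\mathcal E/m^2).$$

One more use of (8) gives $(\varphi(x)-\varphi(x_1))^2=O(D(x)+\mathcal E/m^2)$ for every $x$. Hence

$$1\le\int(\varphi-\varphi(x_1))^2d\alpha=O(\mathcal E/m^2).$$

Taking the infimum over $\varphi$ and $\chi$ proves the claim. ∎

### A.5 Proof of Theorem 4

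Take a batch in which $(x,y)=(X_1,Y_1)$ is also drawn from the streams. Run Algorithm 1 with oracle *Estimate*, but always compute $\tilde S$. Set

$$\tilde V_n=\epsilon\Big(\frac1n\sum_{i=1}^n\big(h^T_{X_i}-h^T_{Y_i}\big)+\xi_1+\tilde S\Big).$$

By exchangeability, the average has the same mean as $\hat\theta$. So (4) gives

$$\mathbb E\tilde V_n=\epsilon\,\mathbb E\theta(X_1,Y_1)=\mathrm{OT}_\epsilon(\alpha,\beta).$$

Appendix A.2 and Lemma 10 give $|\tilde S|=O(T^3/n)$ and $\mathbb E\xi_1^2=O(b^2n^{-3})$. They also bound the expected number of calls by $O(T^5)$. Each call reads $\kappa^{O(1)}$ samples on average, and $T=O(\bar\kappa\log n)$.

It remains to compare $h^T$ with the exact batch solution. Work on the event of Lemma 10 and continue (2) indefinitely. The increments $d^t=h^{t+1}-h^t$ are orthogonal to $\mathbf 1$. They satisfy $d^{t+1}=(\mathrm{Id}-\gamma\mathcal L(w'))d^t$, where $w'$ consists of the secant slopes between consecutive iterates.

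While both iterates are within $2$ of $h^*$ in $\|\cdot\|_{\rm var}$, we have $w'\ge e^{-2}p$, and hence $\|d^{t+1}\|_2\le(1-\gamma\rho)\|d^t\|_2$. This applies from $t=T/2$, where $\|d^t\|_2\le\sqrt n$. By induction it applies for all later $t$, because the movement after time $T$ is at most

$$\sum_{t\ge T}\|d^t\|_2\le\frac{\sqrt n\,n^{-4}}{\gamma\rho}\le n^{-3}.$$

The limit is a fixed point of (2) at which every $a_{uv}\le\log M+2<\log(8M)$. It therefore solves the Schrödinger system for $\alpha_n,\beta_n$. So the average in $\tilde V_n$ is within $2n^{-3}$ of $\mathrm{OT}_\epsilon(\alpha_n,\beta_n)/\epsilon$.

Outside the event of Lemma 10, which fails with probability at most $e^{-\sqrt n}$, both quantities are $O(b)$. Adding these bounds proves the theorem. ∎

### A.6 Proof of Proposition 5

**Part 1.** Put $\eta=e^{-1/\epsilon}\le1/4$. For uniform $\alpha$,

$$\pi(1,0)=\frac{\eta}{2(1+\eta)}\le\frac\eta2 .$$

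If $\alpha'(1)=\frac12+\eta$, every coupling of $\alpha'$ and $\beta$ gives mass at least $\eta$ to $(1,0)$. Let $\pi'$ be the optimal one. Comparing relative entropy with the Hellinger distance,

$$\mathrm{KL}(\pi\|\pi')\ge\big(\sqrt\eta-\sqrt{\eta/2}\big)^2\ge\eta/12 .$$

Let $N$ be the number of samples read when $\alpha$ is uniform. Data processing and Wald's identity give

$$\mathrm{KL}(\pi\|\pi')\le\mathbb EN\cdot\mathrm{KL}(\alpha\|\alpha')\le3\eta^2\,\mathbb EN .$$

Hence $\mathbb EN\ge1/(36\eta)$.

**Part 2.** For $\beta=\alpha$, couple the two measures independently within cubes of side $1/\lceil1/\epsilon\rceil$. This shows that $\int C\,d\pi\le\mathrm{OT}_\epsilon\le r/8$, where $r=C_d\,\epsilon\log(1/\epsilon)$ and $C_d$ depends only on $d$. So the output satisfies $\|X-Y\|\le r$ with probability at least $7/8$.

Let $\beta'$ be uniform on $m=\lfloor(2r)^{-d}/8\rfloor$ independent uniform points. Under any coupling of $\alpha$ and $\beta'$, the same event has probability at most $1/8$.

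Put $k=\lceil8\,\mathbb EN\rceil$, with the expectation taken when $\beta=\alpha$. Consider the event that the sampler halts within $k$ samples and returns a pair at distance at most $r$. It has probability at least $3/4$ under $\beta=\alpha$, and at most $1/8$ under $\beta'$.

After averaging over $\beta'$, the laws of the first $k$ samples differ in total variation by at most the collision probability $k^2/(2m)$. Hence $k^2\ge m$, which gives the claim.

**Part 3.** Let $\epsilon=0$ in the setting of part 1. If $\alpha(1)=3/4$, the sampler outputs $(1,0)$ with positive probability after some finite sequence of samples. That sequence also has positive probability for uniform $\alpha$, whose optimal plan gives no mass to $(1,0)$. This is a contradiction.

For the quadratic cost, first take $\alpha=\beta=\delta_0$. For some $k$, the sampler returns $(0,0)$ within $k$ samples with probability at least $1/2$. Now take

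$$\alpha=\tfrac12(\delta_0+\delta_R),\qquad\beta=\tfrac12(\delta_0+\delta_{-R}).$$

The sampler returns $(0,0)$ with probability at least $2^{-k-1}$, whatever the value of $R$. But $\pi(0,0)=\pi(R,-R)$ and

$$\frac{\pi(0,0)\,\pi(R,-R)}{\pi(0,-R)\,\pi(R,0)}=e^{-2R^2/\epsilon}.$$

So $\pi(0,0)\le e^{-R^2/\epsilon}$, which is a contradiction for large $R$. ∎
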